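# Minimal cuts and separated paths in planar ambush games with arbitrary sources and sinks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A traveler crosses an environment from a set of sources to a set of sinks, and an adversary wins if the path comes within reach of an ambush. Ambushes reach across obstacles and the reward is uniform. We prove an approximate min-cut max-flow theorem for this game in every bounded planar environment, with no assumption on the sources and sinks. The least number of ambushes that intercept all paths is at most an absolute constant times the largest number of well separated paths. Uniform strategies on a minimal cut and on well separated paths are therefore optimal up to a constant factor. The result follows from a theorem on undirected planar networks, in which the ambush zones are arbitrary balls of a planar graph metric and the traveler is confined to an arbitrary subgraph. No such bound holds in three dimensions, or for general connected zones in the plane.**

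## I. Introduction

In an ambush game, a traveler (BLUE) chooses a path and an adversary (RED) chooses an ambush site. RED wins if the path passes within distance $R$ of the site. Building on the games of Ruckle [2], Boidot, Marzuoli and Feron [1] study polygonal environments with one source and one sink on the outer boundary. They express the value as $1/l$, where $l$ counts both the ambushes of a minimal cut and the paths of a largest $2R$-separated family. They expect a similar description for all bounded environments, wherever the terminals lie. We allow the sources and sinks to be arbitrary sets, and ask two questions:

- Does the minimal cut still determine the order of magnitude of the value?
- Can BLUE still play almost optimally by choosing among well separated paths?

For one source and one sink, closely related min-max theorems are due to Bienstock [3] and to McDiarmid, Reed, Schrijver and Shepherd [4]. In the disk failure model of Neumayer, Efrat and Modiano [5], Kobayashi and Otsuki [6] show that cut and flow differ by at most one. These results rely on curves that wind between the two terminals. Without geometry the problem is minimum label cut, whose integrality gap is polynomial [7].

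For arbitrary terminal sets, the closest results are coarse Menger theorems. Blažej, Pilipczuk and Protopapas [8] prove that a planar graph has either $k$ source–sink paths at pairwise distance more than $2r$, or $r^{O(1)}2^{O(k\log k)}$ balls of radius $2r$ meeting all such paths. Liu [9] proves a theorem of this kind for graphs with an excluded minor. In both, distance is measured in the graph in which the traveler moves. Ambush games differ on this point. One ambush may cover many corridors between which BLUE cannot switch, and a path may return to it many times while being caught only once.

This paper answers both questions positively. First, on undirected planar networks whose zones are balls, the minimal cut is within a constant factor of the reciprocal of the value. Second, so is the largest number of paths no two of which meet a common zone. As a special case, $O(k)$ balls of radius $r$ suffice in the planar theorem of [8], even for paths confined to a subgraph. Third, the result carries over to continuous planar environments. The constant is very large and we have not tried to optimize it.

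The two main outside tools are a clustering theorem of Chang, Conroy, Tan and Zheng [10] (see also Davies [11]) and a rounding theorem of Chan, Grant, Könemann and Sharpe [12], which refines work of Varadarajan [13]. Our counting arguments follow Clarkson and Shor [14] and Chan and Har-Peled [15]. Contracting Voronoi cells of balls is a standard device, used for instance in [16].

Section II treats the game on networks. Section III treats continuous environments and gives the counterexamples. Section IV concludes. The auxiliary lemmas are proved in the Appendix.

## II. Ambush Games on Planar Networks

### A. Game description

Let $G$ be a finite undirected planar graph with nonnegative edge lengths. A *ball* is a set $B(c,r)=\{v:\operatorname{dist}_G(c,v)\le r\}$, where $c$ is a vertex and $r\ge 0$. We write $B(A,r)$ for the union of the balls $B(c,r)$ with $c\in A$.

**Definition II.1.** *(Network game)* An instance consists of $G$, a finite family of balls called *zones*, a subgraph $H$, and sets $S,T\subseteq V(H)$. A *traversal* is a path of $H$ from $S$ to $T$, possibly a single vertex. We assume that traversals exist and that each meets a zone. BLUE picks a traversal and RED picks a zone. RED gains 1 if they meet and 0 otherwise. The value of the game is $\mathcal V$.

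**Definition II.2.** *(Cut and independent traversals)* A *cut* is a set of zones meeting all traversals, and $\tau$ is the least size of a cut. Traversals are *independent* if no zone meets two of them, and $\nu$ is the largest number of independent traversals.

Put $\tau^*=1/\mathcal V$. By linear programming duality, $\tau^*$ is the common optimum of the fractional versions of $\tau$ and $\nu$. Hence $\nu\le\tau^*\le\tau$.

**Theorem II.1.** (Approximate min-cut max-flow) *There is an absolute constant $C$ such that every instance satisfies*

$$\nu\le 1/\mathcal V\le\tau\le C\nu .$$

Taking all balls of radius $r$ as zones gives the following.

**Corollary II.1.** *Let $H$ be a subgraph of an unweighted planar graph $G$, let $S,T\subseteq V(H)$, and let $r\ge0$ and $k\ge1$ be integers. Either $H$ has $k$ paths from $S$ to $T$ at pairwise $G$-distance more than $2r$, or fewer than $Ck$ balls of $G$ of radius $r$ meet all such paths.*

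We prove $\tau=O(\tau^*)$ in Section II-C and $\tau^*=O(\nu)$ in Section II-D. Implied constants are absolute unless a subscript says otherwise.

### B. Mathematical formulation

Lemmas II.1–II.8 are proved in the Appendix.

**Lemma II.1.** (Normal form) *It suffices to prove Theorem II.1 when $G$ is a simple triangulation with positive lengths, $H$ is an induced subgraph, and each vertex of $H$ is itself a zone.*

We assume this form from now on. Vertices of $H$ are *free*, and components of $G-V(H)$ are *obstacles*. An obstacle $O$ is *separating* if $G-O$ is disconnected. For a family $X$ of vertex sets, $H-X$ is obtained by deleting their union.

**The coarse network.** A *region* is a zone, an obstacle, or the pair of ends of an edge of $G$. We apply the next theorem to the regions.

**Theorem II.2.** [10, Lemma 2.1] *There is an absolute integer $a$ with the following property. For every planar graph and every family $\mathcal R$ of connected vertex sets, the vertices can be partitioned into connected clusters such that:*

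1. *members of $\mathcal R$ meeting a common cluster are at distance at most $a$ in the intersection graph of $\mathcal R$;*
2. *any two vertices of a member of $\mathcal R$ are joined by a path meeting at most $a$ clusters.*

Contract a spanning tree of each cluster. This gives a connected plane multigraph $\Gamma$ whose faces have at most three sides, and a projection $\pi:G\to\Gamma$. Edges of $\Gamma$ have length 1, so the image of a region has diameter at most $a$. Put

$$d=3a+2,\qquad L=3d+1 .$$

**Lemma II.2.** (Lifting) *If $H$ has $q$ components, then fewer than $q$ obstacles are separating. Let $u,v$ be free, and let $Q$ be a path of $\Gamma$ from $\pi(u)$ to $\pi(v)$ that avoids the images of the separating obstacles. Then $H$ has a $u$–$v$ path whose image lies in $B(Q,a+1)$.*

**Definition II.3.** *(Frame)* A *frame* in $G$ or $\Gamma$ is a vertex set $N$ with a rooted spanning forest. A *root path* joins a vertex to its root in this forest. A *hole* is a component of the complement of $N$. A frame in $G$ has *width $w$* if the free vertices of each root path can be covered by $w$ zones.

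**Lemma II.3.** (Frames) *Let $N$ be a frame with $b$ roots in $G$ or $\Gamma$.*

1. *There is a union of at most $3b$ root paths, the* trunk, *that contains the roots and connects any two of them lying in the same component of $N$. Any $q$ holes are pairwise separated by the trunk together with at most $2q$ further root paths.*
2. *If $b\ge1$, the graph has a tree decomposition in which each bag is covered by a fixed family of at most $2b$ root paths and $2b$ holes, together with at most three further root paths and three further holes.*

**Lemma II.4.** (Frames around balls) *For nonempty $Z\subseteq V(\Gamma)$ and $r\ge1$, there are frames $N\subseteq N'$ in $G$, each with $|Z|$ roots and width $O(r)$, such that $N\supseteq\pi^{-1}(B(Z,r))$ and $N'$ contains every zone meeting $N$.*

**Definition II.4.** *(Flow)* A *flow* $\mu$ is a finite indexed family of oriented paths $P$ with masses $\mu(P)>0$. Its total mass is $|\mu|$. The *load* $\mu[W]$ of a vertex set $W$ is the mass of the members meeting $W$. The flow is *$K$-sparse* if $\mu[P]\le K$ for every member $P$. An ordered pair of members $(P,P')$, possibly equal, has mass $\mu(P)\mu(P')$.

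**Lemma II.5.** (Conflicts) *Let $\mu$ be a $K$-sparse flow in a planar graph with nonnegative lengths. Let $\mathcal W$ be the family of all balls, or of all root paths of a rooted forest in the graph. The pairs of members that intersect, or that meet a common $W\in\mathcal W$ with $\mu[W]\le K$, have mass at most $73K|\mu|$.*

We also use the Motzkin–Straus inequality [17]. If a reflexive symmetric relation on the members has mass $E$, then at least $|\mu|^2/E$ members are pairwise unrelated. With Lemma II.5, it shows that a $K$-sparse flow of traversals with all zone loads at most $K$ satisfies

$$\nu\ge\frac{|\mu|}{73K}.\tag{1}$$

**Lemma II.6.** (Incidences) *Let $\mu$ be a $K$-sparse flow in $\Gamma$, and let the vertices of $Z$ be at pairwise distance more than $2r$. Then*

$$\sum_{z\in Z}\mu[B(z,r)]\le4|\mu|+12(r+2)K|Z| .$$

**Lemma II.7.** (Coarse cuts) *Let $y\ge0$ be weights on $V(\Gamma)$ with total $|y|$, and let $U,U'\subseteq V(\Gamma)$. Suppose that $y(B(Q,r))\ge1$ for every $U$–$U'$ path $Q$. Then there is a set $Z$ of $O((r+1)|y|)$ vertices such that $B(Z,5r)$ meets all these paths.*

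**Lemma II.8.** (Nets) *Give the zones nonnegative weights with total $k$. Let $\mathcal A$ be a family of disjoint connected sets, each meeting zones of total weight at least $\theta>0$. Then some $O(k/\theta)$ zones meet all members of $\mathcal A$.*

**Cells.** For an ordered list of balls $B(c_i,r_i)$, put $f_i(v)=\operatorname{dist}(c_i,v)-r_i$. Assign each vertex of their union to the first index minimizing $f_i$. The *cell* $V_i$ is the set of vertices assigned to $i$. The cells partition the union, and $V_i\subseteq B(c_i,r_i)$. By the triangle inequality, a shortest path from a vertex of $V_i$ to $c_i$ stays in $V_i$. Thus each nonempty cell is connected and contains its center.

### C. Near-optimal strategies for RED

Fix weights $x_z\ge0$ on the zones with total at most $k$, where $k\ge1$. The *weight* of a vertex set is the total weight of the zones meeting it. A connected subset of $H$ is *heavy* if its weight is at least $1/6$. A vertex set is *closed* if it contains every zone of positive weight that it meets.

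The first lemma says that, after a cheap preliminary deletion, further deletions create heavy components only at an arbitrarily small rate.

**Lemma II.9.** (Heavy components) *For $0<\delta\le1$ there is a set $X$ of $O_\delta(k)$ zones with the following properties. Each vertex of $H-X$ has weight less than $1/12$. For every set $W$ of zones and every family $\mathcal J$ of closed connected subsets of $G$, the number of heavy components of $H-X-W-\mathcal J$ is at most*

$$O_\delta(k)+\delta(|W|+|\mathcal J|).$$

*Proof.* Put $\lambda=288/\delta$ and $\theta=1/(32\lambda)$. By Lemma II.8, a set $X_0$ of $O(k/\theta)$ zones covers all vertices of weight at least $\theta$. Take a maximal family $\mathcal A$ of disjoint connected subsets of $H-X_0$ with weights in $[\theta,2\theta)$. Lemma II.8 gives $O(k/\theta)$ zones meeting all its members. Add these to $X_0$ to form $X$.

Fix $W$ and $\mathcal J$, and let $m$ be the number of heavy components of $H-X-W-\mathcal J$.

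*Legs.* Let $v$ belong to a heavy component $\Phi$. Grow a connected subset of $\Phi$ from $v$ until its weight lies in $[\theta,2\theta)$. It meets a member of $\mathcal A$, which in turn meets $X$. So there is a path of weight less than $4\theta$ that starts at $v$ and leaves $\Phi$ exactly at its last vertex. Call it the *leg* of $v$.

If a leg ends in a zone of $X\cup W$, shorten its last edge to the first point that lies in one of those balls, subdividing the edge there if necessary. The leg meets no new zone, because a ball containing a point of an edge contains one of its ends. Now $f_z\ge0$ on every leg, for all $z\in X\cup W$.

*Sampling.* Call a zone *eligible* if it meets a leg, is not in $X\cup W$, and avoids $\bigcup\mathcal J$. All zones of positive weight meeting a heavy component are eligible, since the members of $\mathcal J$ are closed. Form a random set $Y$ by taking each eligible $z$ independently with probability $\lambda x_z<1$.

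Take the cells of $Y\cup X\cup W$, listing $Y$ first. The *anchors* are the components of the union of $\bigcup\mathcal J$ and the cells of $X\cup W$. There are at most $|X|+|W|+|\mathcal J|$ anchors, and they are disjoint from the cells of $Y$. A leg vertex in $\bigcup Y$ lies in a cell of $Y$, and a leg end outside $\bigcup Y$ lies in an anchor.

Order the vertices $v_1,v_2,\dots$ of $\Phi$ so that each $v_i$ with $i>1$ has an earlier neighbor $v_{i'}$. Let $\Lambda_i$ be the leg of $v_i$. For an eligible zone $z$ meeting one of these legs, let $i(z)$ be the first $i$ such that $z$ meets $\Lambda_i$. Call $z$ *good for $\Phi$* if, with $i=i(z)$:

- $z\in Y$, and some $z'\in Y$ has $i(z')<i$;
- no zone of $Y\setminus\{z\}$ meets $\Lambda_i\cup\Lambda_{i'}$.

Suppose that the eligible zones $z'$ with $i(z')<i(z)$ have total weight at least $1/12$. Then $z$ is good with probability at least

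$$\lambda x_z\,(1-e^{-\lambda/12}-8\lambda\theta)\ge\lambda x_z/2 .$$

Such zones $z$ have total weight at least $1/6-1/12-4\theta\ge1/24$. The expected number of good pairs $(\Phi,z)$ is therefore at least $m\lambda/48$.

*Counting.* Let $z$ be good for $\Phi$ and put $i=i(z)$. The leg $\Lambda_{i'}$ avoids $Y$. The component of $\Phi-Y$ containing $v_{i'}$ is adjacent to three distinct sets:

- an anchor, reached along $\Lambda_{i'}$;
- the cell of $z$, reached through $v_i$ along $\Lambda_i$;
- another cell of $Y$, reached through $v_1,\dots,v_{i-1}$ and then along $\Lambda_{i(z')}$, a route that avoids $z$.

Form the bipartite adjacency graph with these components on one side, and the anchors and cells of $Y$ on the other. It is planar, because all these sets are disjoint and connected. Degrees on the first side are at least three, so Euler's formula bounds the number of edges by six times the size of the second side. Distinct good pairs give distinct edges. Taking expectations,

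$$m\lambda/48\le6\,(\lambda k+|X|+|W|+|\mathcal J|),$$

which is the required bound. □

The next proof uses the KKM theorem, in the manner of the work of Tardos [18] and Kaiser [19] on multiple intervals. We need this form: if open sets $U_1,\dots,U_m$ cover an $(m-1)$-simplex and $U_i$ avoids the $i$th facet, then they have a common point.

**Lemma II.10.** *Let $N$ be a nonempty frame in $G$ with $O(k)$ roots and width $w=O(1)$, all of whose holes are closed. Then some $O(k)$ zones and $O(k)$ holes together meet every heavy set.*

*Proof.* Take $X$ from Lemma II.9 with $\delta=1/(16(3w+3))$, and take the tree decomposition of Lemma II.3(2). The free vertices in the bag of a node $t$ are covered by $\Sigma_0\cup\Sigma_t$. Here $\Sigma_0$ is a fixed family of $O(k)$ zones and holes, and $\Sigma_t$ consists of at most $3w+3$ zones and holes.

Root the tree and number its nodes $1,\dots,n$ in preorder. Consider the simplex of sequences

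$$0=p_0\le p_1\le\dots\le p_m=n+1 .$$

Let $\mathcal T(p)$ be the closure, under lowest common ancestors, of the set of nodes $t$ with $|t-p_i|\le1/2$ for some $i$. Then $|\mathcal T(p)|\le4m$. Let $H_p$ be obtained from $H$ by deleting $X$, $\Sigma_0$ and all $\Sigma_t$ with $t\in\mathcal T(p)$. It suffices to find $m=O(k)$ and $p$ such that $H_p$ has no heavy component.

Suppose that every $H_p$ has one. Let $U_i$ be the set of $p$ for which a heavy component of $H_p$ meets the bag of a node $t$ with $p_{i-1}<t<p_i$. These sets cover the simplex, and $U_i$ avoids the facet $p_{i-1}=p_i$. They are open, because $\mathcal T(p')\subseteq\mathcal T(p)$ for $p'$ near $p$. Let $p$ be a common point.

The nodes whose bags meet a given component of $H_p$ lie in one component of the tree minus $\mathcal T(p)$. As $\mathcal T(p)$ is closed under lowest common ancestors, this tree component is a full subtree with at most one full subtree removed. It therefore consists of at most two preorder intervals, and each interval lies in a single gap $(p_{i-1},p_i)$. Hence $H_p$ has at least $m/2$ heavy components.

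Lemma II.9 now gives $m/2\le O(k)+m/4$. This fails when $m$ is a large enough multiple of $k$. □

**Proposition II.1.** $\tau=O(\tau^*)$.

*Proof.* Let $x$ be an optimal fractional cut and put $k=\tau^*$. Every traversal has weight at least 1. Apply Lemma II.9 with $\delta=1$ and $W=\mathcal J=\emptyset$. Delete $X$, and then delete the components that are not heavy, since they contain no traversal. If no traversal remains, we are done. Otherwise, at a cost of $O(k)$ zones, we may assume that $H$ has $O(k)$ components and that each free vertex has weight less than $1/12$. Define the obstacles and $\Gamma$ for this $H$.

Let $S^+$ be the set of vertices joined to $S$ by a path of $H$ of weight less than $5/12$, and define $T^+$ likewise. Every $S^+$–$T^+$ path of $H$ has weight at least $1/6$.

Define $y$ on $\Gamma$ by placing weight $6x_z$ at a vertex of $\pi(z)$ for each zone $z$, and weight 1 at a vertex of $\pi(O)$ for each separating obstacle $O$. By Lemma II.2, $|y|=O(k)$ and $y(B(Q,d))\ge1$ for every path $Q$ from $\pi(S^+)$ to $\pi(T^+)$. Lemmas II.7 and II.4 give frames $N\subseteq N'$, with $O(k)$ roots and bounded width, such that

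$$\text{no hole of }N\text{ meets both }S^+\text{ and }T^+.\tag{2}$$

Write $x=x'+x''$, where $x'$ is the restriction of $x$ to the zones meeting $N$. The holes of $N'$ are closed for $x'$, and the holes of $N$ are closed for $x''$. Apply Lemma II.10 to both. Each hole of $N'$ lies in a hole of $N$. So we obtain $O(k)$ zones and $O(k)$ holes of $N$ that together meet every connected subset of $H$ of weight at least $1/3$. By Lemma II.3(1), $O(k)$ further zones separate the chosen holes from each other in $H$.

Suppose that a traversal avoids all these zones. Then it meets exactly one chosen hole. Its parts before the first visit and after the last visit to this hole each have weight less than $1/3$. The hole therefore meets both $S^+$ and $T^+$, contrary to (2). Thus the chosen zones form a cut. □

### D. Near-optimal strategies for BLUE

The usual way to round a planar flow is to uncross its paths. Here uncrossing can raise the load of a zone, because repeated visits by one path become visits by many paths. We first repair this effect in the coarse network.

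**Lemma II.11.** (Uncrossing) *Let $\sigma$ be a flow in $\Gamma$ with $\sigma[B(v,L)]\le1$ for all $v$. There is a flow $\sigma'$ in $\Gamma$ such that:*

1. *$|\sigma'|\ge|\sigma|/64$;*
2. *the pairs of members at distance at most $d$ have mass $O(|\sigma|)$;*
3. *each member inherits its first vertex from a designated member of $\sigma$, and its last vertex from a possibly different one. Each member $P$ of $\sigma$ supplies first vertices to a mass of at most $\sigma(P)$, and likewise last vertices.*

*Proof.* Round the masses down to multiples of $1/n$, with $n$ so large that the remaining mass $m$ is at least $|\sigma|/2$. We keep the name $\sigma$. Let $D$ be a large absolute constant.

*Step 1: smoothing.* Thicken the vertices of $\Gamma$ to disks and its edges to bands. Draw $n\sigma(P)$ copies of each $P$ as oriented curves in general position, with all ends and crossings inside the disks. Smooth every crossing according to the orientations, and discard the closed curves.

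This leaves disjoint arcs that match the initial points to the final points. Give each arc mass $1/n$. Smoothing does not change the number of strands that enter or start in a disk, so each disk has load at most 1. Regard each disk as a ball by filling it with a connected graph of length zero. By Lemma II.5, the pairs of arcs sharing a disk have mass at most $73m$.

Replace each arc by a path of $\Gamma$ that has the same ends and is contained in its projection. Discard the paths that meet a mass greater than 146. We obtain a 146-sparse flow $\sigma_1$ of mass at least $m/2$. It has vertex loads at most 1 and satisfies (3).

*Step 2: hubs.* Call $v$ *congested* if $\sigma_1[B(v,d)]>D$. Let $Z$ be a maximal set of congested vertices at pairwise distance more than $2d$. Lemma II.6 gives $|Z|\le8m/D$ when $D$ is large.

The *level* of a vertex is its distance to $Z$. No vertex of level at least $\ell=2d+1$ is congested. Make $N=B(Z,L)$ a frame, using a breadth-first forest rooted at $Z$.

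The members of $\sigma$ meeting $N$ have mass at most $|Z|$. Call a hole *small* if the members of $\sigma$ inside it have mass at most $D$, and *large* otherwise. If the members inside small holes have mass at least $m/32$, take them as $\sigma'$. They form a $D$-sparse flow, and Lemma II.5 gives (2).

Otherwise, the members of $\sigma_1$ with an end outside the large holes have mass at most $2(m/32+|Z|)$. There are at most $m/D$ large holes. By Lemma II.3(1), they are pairwise separated by a set of $O(Lm/D)$ vertices containing the trunk. For large $D$, therefore, a subflow $\sigma_2$ of $\sigma_1$ of mass at least $m/4$ consists of paths that avoid the trunk and have both ends in the same hole.

*Step 3: moving away from the hubs.* For $P$ in $\sigma_2$, let $E(P)$ be the set of vertices of $N$ that cannot be joined to $Z$ within $N\setminus P$. It includes $P\cap N$. We claim that there is a path $P'$ with the same ends as $P$ such that

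$$P'\subseteq\{v\in P:\operatorname{level}(v)\ge\ell\}\cup\{v\in E(P):\operatorname{level}(v)=\ell\}.\tag{3}$$

Join the ends of $P$ by a path $Q$ inside their hole. Color the faces of $\Gamma$ with two colors so that the color changes exactly across the edges of the symmetric difference $P\triangle Q$. All faces at a vertex outside $P\cup Q$ have the same color, which we assign to that vertex. This color is constant on connected sets avoiding $P\cup Q$. Since the trunk avoids $P\cup Q$, the roots in each component of $N$ have a common color.

Let $\Delta$ be the set of faces that have a vertex of level less than $\ell$, and whose color differs from that of the roots in the component of $N$ containing this vertex. Every vertex of such a face has level at most $\ell$ and belongs to $E(P)$. Let $\partial\Delta$ be the set of edges with exactly one side in $\Delta$.

An edge with an end of level less than $\ell$ lies in $\partial\Delta$ exactly when its two sides have different colors, that is, exactly when it lies in $P$. So $P\triangle\partial\Delta$ contains no such edge. All degrees in $\partial\Delta$ are even, so $P\triangle\partial\Delta$ contains a path between the ends of $P$. This path satisfies (3).

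Let $\sigma'$ consist of the paths $P'$, with the masses of $\sigma_2$.

*Step 4: close pairs.* Let $\gamma$ be a path of length at most $d$ from $v_1\in P_1'$ to $v_2\in P_2'$. If $\gamma$ meets both $P_1$ and $P_2$, then both meet $B(v_1,d)$, whose load is at most $D$.

Otherwise, say $\gamma$ avoids $P_1$. By (3), $v_1$ has level $\ell$ and lies in $E(P_1)$. As $\ell+d=L$, the path $\gamma$ stays in $N$, so $v_2\in E(P_1)$. Also $v_2\in P_2'\cap N\subseteq E(P_2)$. The root path of $v_2$ therefore meets both $P_1$ and $P_2$, and its load is at most $L+1\le D$.

Applying Lemma II.5 to $\sigma_2$, once for balls and once for root paths, bounds the mass of the close pairs by $146Dm$. □

Many terminals may lie along a single obstacle, so a flow of traversals need not satisfy the hypothesis of Lemma II.11. To move away from such places, we replace terminals by suitable initial segments of paths.

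**Lemma II.12.** (Balanced prefixes) *Let $\mu$ be a flow with vertex loads at most 1, and let $K\ge1$. The mass of each member can be divided among its prefixes so that the resulting flow $\alpha$ is $(K+2)$-sparse and $\alpha[A]\ge K$ for every member $A$ that is a proper prefix.*

*Proof.* The possible divisions $\alpha$ form a product of simplices. Given $\alpha$ and a member with prefixes $A_1\subset\dots\subset A_n$, put $h_0=0$ and $h_i=\alpha[A_i]$. Then $0\le h_i-h_{i-1}\le1$. Let $g(h)=\min(1,\max(0,h-K))$.

Give $A_i$ the share $g(h_i)-g(h_{i-1})$ for $i<n$, and give $A_n$ the share $1-g(h_{n-1})$. This defines a continuous self-map, which has a fixed point by Brouwer's theorem. At a fixed point, a positive share for $A_i$ implies $h_{i-1}<K+1$, and so $h_i<K+2$. If $i<n$, it also implies $h_i>K$. □

The last lemma is the stable matching argument behind Pym's linkage theorem; see Fleiner [20].

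**Lemma II.13.** (Splicing) *Let $A_1,\dots,A_p$ and $P_1,\dots,P_p$ be two families of disjoint oriented paths, with $A_i$ meeting $P_i$. There are at least $p/2$ disjoint paths, each a prefix of some $A_i$ followed by a suffix of some $P_j$, with no $A_i$ or $P_j$ used twice.*

*Proof.* Form a bipartite multigraph with an edge $A_iP_j$ for each common vertex. Let $A_i$ prefer earlier vertices and $P_j$ prefer later ones. The Gale–Shapley algorithm gives a stable matching. It is maximal, so it has at least $p/2$ edges. Splice at the matched vertices. Any other common vertex of a retained prefix and a retained suffix would be a blocking edge. □

**Proposition II.2.** $\tau^*=O(\nu)$.

*Proof.* Let $\mu$ be a flow of traversals of mass $\tau^*$ with zone loads at most 1. Its vertex loads are then at most 1. We use absolute constants $K\ge2$, $\delta\le1/300$ and $M\ge1$. The first two are fixed in Step 2, and $M$ is fixed last.

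*Step 1: preparation.* If half of the mass lies in components of $H$ that each carry mass at most $M$, then (1) finishes the proof. Otherwise delete those components, and let $k\ge\tau^*/2$ be the remaining mass. Now $H$ has at most $k/M$ components. Define the obstacles and $\Gamma$ for this $H$.

Lemma II.12 gives a flow $\alpha$ of prefixes and, symmetrically, a flow $\beta$ of suffixes. If complete traversals have mass more than $k/100$ in either flow, then (1) again finishes the proof. Assume that they do not.

*Step 2: a coarse flow.* Consider triples $(A,Q,A')$, where $A$ is a member of $\alpha$, $A'$ is a member of $\beta$, and $Q$ is a path of $\Gamma$ from $\pi(A)$ to $\pi(A')$. We claim that the triples can be given masses of total at least $\delta k$ such that:

- each $A$ is used with mass at most $\alpha(A)$, and each $A'$ with mass at most $\beta(A')$;
- the paths $Q$ put load at most 1 on every ball $B(v,L)$.

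Suppose not. By duality there are weights $u,u',y\ge0$ with

$$\sum_A\alpha(A)u_A+\sum_{A'}\beta(A')u'_{A'}+|y|<\delta k$$

and $u_A+u'_{A'}+y(B(Q,L))\ge1$ for every triple. Call a prefix or suffix *cheap* if its weight $u$ or $u'$ is less than $1/3$. Apply Lemma II.7 to $3y$ and the images of the cheap prefixes and suffixes, and then apply Lemma II.4. We obtain a frame $N$ in $G$, with $O(\delta k)$ roots and bounded width, such that

$$\text{no hole meets both a cheap prefix and a cheap suffix.}\tag{4}$$

Place mass $\mu(P)$ at both ends of each $P$. In the tree decomposition of Lemma II.3(2), the usual bottom-up selection finds at most $8k/K$ bags whose deletion leaves components of end mass at most $K/4$. Choose the holes used to cover these bags. Let $X$ be a set of zones covering the free vertices on the root paths used to cover these bags, and on the root paths that separate the chosen holes by Lemma II.3(1). Then:

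- a connected subset of $H-X$ with end mass more than $K/4$ meets a chosen hole;
- a component of $H-X$ meets at most one chosen hole.

We have $|X|=O(\delta k+k/K)$. Fix $K$ and $\delta$ so that $|X|\le k/100$.

Call a prefix *bad* if it is not cheap, is a complete traversal, or comes from a traversal meeting $X$. Bad prefixes have mass at most $3k/100$, and each meets a mass at most $K+2$. The prefixes that meet a bad mass greater than $K/2$ therefore have mass at most

$$\frac{3k}{100}\cdot\frac{K+2}{K/2}\le\frac{12k}{100}.$$

Call a prefix *typical* if it is not bad and meets a bad mass at most $K/2$. Typical prefixes have mass at least $0.85k$, and the same holds for suffixes. Hence some traversal $P$ has both a typical prefix $A$ and a typical suffix. It lies in a component $\Phi$ of $H-X$.

Since $\alpha[A]\ge K$, the prefixes that meet $A$ and are not bad have mass at least $K/2$. Their union is a connected subset of $\Phi$ with end mass at least $K/2$. So a cheap prefix in $\Phi$ meets a chosen hole. Likewise a cheap suffix in $\Phi$ meets a chosen hole. These two holes coincide, contrary to (4). The claim follows.

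*Step 3: rounding.* Apply Lemma II.11 to the paths $Q$. Each new path inherits a prefix along with its first vertex, and a suffix along with its last vertex. The new triples have mass $\Omega(k)$, and their marginals are still bounded by $\alpha$ and $\beta$.

Say that two triples conflict if their middle paths are within distance $d$, if their prefixes meet a common zone, or if their suffixes do. By Lemmas II.11 and II.5, the conflicts have mass $O(k)$. The Motzkin–Straus inequality gives at least $ck$ triples without conflicts, where $c>0$ is absolute and does not depend on $M$.

Take $M=\max(1,2/c)$. The image of a separating obstacle meets at most one of the selected middle paths. By Lemma II.2, at least $ck/2$ of them lift to paths of $H$ from their prefix to their suffix. No zone meets two lifts, since $d=2(a+1)+a$.

Apply Lemma II.13 to the prefixes and the lifts, and then to the resulting paths and the corresponding suffixes. This gives at least $ck/8$ disjoint traversals. A zone meets at most one selected prefix, one lift and one suffix, so it meets at most three of these traversals. Inequality (1), with unit masses and $K=3$, gives $\nu=\Omega(k)$. □

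Propositions II.1 and II.2 prove Theorem II.1.

## III. Ambush Games on Continuous Environments

### A. Near-optimal policies in the plane

Let the free space $\Omega$ be any subset of $\mathbb R^2$, and let $S,T\subseteq\Omega$. A traversal is now a continuous path in $\Omega$ from $S$ to $T$. We assume that one exists. The first statement allows restricted ambush sites and a reach that depends on the site.

**Theorem III.1.** *If the zones are finitely many closed disks of arbitrary radii, and each traversal meets one of them, then $\tau\le C\nu$.*

*Proof.* Suppose first that $\Omega$ is a finite straight-line plane graph $H$ and that $S,T$ are sets of vertices. Subdivide $H$ so that each disk meeting an edge contains a vertex on that edge. Join each center to each vertex by a segment, place vertices at the intersections, and use Euclidean lengths. In the resulting planar graph, a traversal meets a disk exactly when it meets the ball with the same center and radius. Theorem II.1 applies.

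In general, for each set of disks that is not a cut, choose a traversal avoiding it. Let $\Omega_0$ be the union of these finitely many paths. It is compact and locally path-connected, being a finite union of Peano continua. Enlarge the disks slightly, so that each chosen path avoids the same disks as before.

Approximate the chosen paths within $1/n$ by polygonal paths with the same ends. Let $H_n$ be their union, with those ends as sources and sinks. For large $n$, every cut of $H_n$ by enlarged disks gives a cut of $\Omega$ by the original disks.

We claim that, for large $n$, each traversal $\gamma$ of $H_n$ has a counterpart in $\Omega$ that meets only disks whose enlargements meet $\gamma$. Otherwise, take a sequence of counterexamples that meet the same enlarged disks and converge in the Hausdorff metric. The limit is a connected subset of $\Omega_0$ that meets $S$ and $T$ and avoids all the other original disks. The component of $\Omega_0$ minus those disks that contains the limit is path-connected. It provides a counterpart, a contradiction.

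So every traversal of $H_n$ meets an enlarged disk, and independent traversals of $H_n$ give independent traversals of $\Omega$. Hence $\tau(\Omega)\le\tau(H_n)\le C\nu(H_n)\le C\nu(\Omega)$. □

We return to the game of [1]. RED chooses sites from any fixed set containing $\Omega$, and each ambush has reach $R>0$. Let $\tau_R$ be the least number of ambushes intercepting all traversals. Let $\nu_R$ be the largest number of traversals at pairwise distance more than $2R$.

**Theorem III.2.** (Continuous ambush game) *For every bounded $\Omega\subseteq\mathbb R^2$ and all $S,T\subseteq\Omega$ joined by a traversal,*

$$\nu_R\le\tau_R\le25C\,\nu_R .$$

*Suppose that RED places $j$ ambushes and wins if at least one succeeds. By choosing uniformly from a minimal cut, RED wins with probability at least $\min(1,j/\tau_R)$. By choosing uniformly among $\nu_R$ separated paths, BLUE holds this probability to at most $\min(1,j/\nu_R)$. Both policies are thus optimal up to the factor $25C$.*

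*Proof.* An ambush intercepts at most one of the separated paths, and every traversal is intercepted by a member of the cut. This gives the two guarantees and $\nu_R\le\tau_R$.

Choose a finite set of points such that each point of the closed $R$-neighborhood of $\Omega$ is within $R$ of one of them. Take the disks of radius $2R$ around these points as zones. Two traversals at distance at most $2R$ meet a common zone. By Theorem III.1, at most $C\nu_R$ zones form a cut.

In the intersection of each such zone with $\Omega$, take a maximal set of points at pairwise distance more than $R$. It has at most 25 points, by comparison of areas. Ambushes at these points cover the intersection. □

### B. Limits of the result

**Proposition III.1.**

1. *There is a planar environment with $\nu_R=1$, value $2/3$ and $\tau_R=2$.*
2. *For every $n$ there is an environment in $\mathbb R^3$ with $\nu_R=1$, value at least $1/2$ and $\tau_R\ge n$.*
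3. *If zones may be arbitrary connected sets, the parameters in (2) also occur in the plane.*

*Proof.* In each example, $\Omega$ is a union of disjoint arcs, each with a source at one end and a sink at the other.

For (1), take the sides of an equilateral triangle of side $10R$, each shortened by $R/2$ at both ends. An ambush can meet any two sides, but not all three.

For (2), choose $4n$ points, called stations. For each set $I$ of $2n+1$ stations, draw a polygonal arc through exactly those stations, so that different arcs meet only at stations. Choose $R$ small, and make the arcs disjoint by perturbations much smaller than $R$. An ambush then meets either at most one arc, or only arcs whose sets $I$ share a station.

Any two sets $I$ intersect, so $\nu_R=1$. An ambush at a uniformly random station wins with probability more than $1/2$. With fewer than $n$ ambushes, at least $\binom{3n+1}{2n+1}>n$ sets $I$ avoid all the stations involved, so some arc is missed.

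For (3), represent the sets $I$ by disjoint segments in the plane. Their complement is connected. So for each station $i$ there is a curve meeting exactly the segments with $i\in I$. Use these curves as zones. □

## IV. Conclusion

In planar ambush games with disk-shaped zones and uniform reward, the minimal cut, the reciprocal of the value and the number of separated paths agree up to an absolute constant, for arbitrary sources and sinks. The two uniform strategies of [1] therefore remain near-optimal in this generality. Exact equality can fail, and the constant-factor bound itself fails in three dimensions and for general connected zones.

The proof does not give a usable constant. It also does not cover non-uniform rewards or directed motion, which would be needed to model a vehicle's dynamics.

## V. Appendix

### A. Normal form, lifting and frames

*Proof of Lemma II.1.* Let $t$ be the number of zones. Increase the radii slightly without changing the balls. Replace each vertex by a large cylindrical grid, and each edge by $t$ parallel edges attached to distinct outer vertices in planar order. Give the grid edges a tiny positive length, and lengthen the other edges by the same amount.

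Replace $H,S,T$ and the zones by their preimages. The zones are still balls, and each old traversal lifts to $t$ disjoint traversals. Add all free vertices as zones of radius zero.

Independent traversals project to independent traversals, so $\nu$ does not increase. Now take fewer than $\tau\le t$ zones of the new instance. Some old traversal avoids the old zones among them, and one of its lifts also avoids the single vertices. So $\tau$ does not decrease.

Finally, subdivide the edges outside $H$. Triangulate by adding vertices and very long edges, never joining two free vertices. □

*Proof of Lemma II.2.* Take a spanning tree of the bipartite adjacency graph between the components of $H$ and the obstacles. In this tree, $\sum_O(\deg O-1)=q-1$, and each separating obstacle has degree at least two. This proves the first assertion.

If $O$ is not separating, the edges leaving it form a minimal edge cut, and hence a cycle of the dual graph. Consecutive edges of this cycle share a triangle. So the neighbors of $O$ induce a connected subgraph of $H$. Take a $u$–$v$ path in $\pi^{-1}(Q)$, and replace each passage through an obstacle by a path among the neighbors of that obstacle. □

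*Proof of Lemma II.3.* (1) Extend the forest to a maximal spanning forest of the graph induced on $N$. This takes at most $b$ edges. The trunk consists of the roots and the root paths of the ends of these edges. Every fundamental cycle lies in the union of the trunk and two root paths.

Vertices on a common face of the whole graph are equal or adjacent. It follows that each face of the graph induced on $N$ contains at most one hole. Two holes are therefore separated by a cycle in $N$. By linearity modulo two, they are separated by a fundamental cycle. Refining the partition of the $q$ holes one cycle at a time takes at most $q-1$ cycles.

(2) Contract each hole and attach it to the forest as a leaf. Add $b-1$ edges to obtain a spanning tree. The fixed family consists of the root paths and holes on the forest paths from the ends of these edges to their roots.

A planar graph with a rooted spanning tree has a tree decomposition whose bags are unions of at most three tree paths to the root [21]. Root our tree at one of the $b$ roots. Each tree path to this root is covered by the fixed family, one root path and at most one hole. Now expand the holes. □

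*Proof of Lemma II.4.* For a frame $N$, let $N^+$ be the union of the regions meeting $N$. Extend the forest to $N^+$ in four stages.

1. Attach the centers of the zones meeting $N$ along a common shortest-path forest toward $N$. The path from each center stays in its zone.
2. Extend the forest within the cells of these zones.
3. Extend it within the obstacles meeting $N$.
4. Attach the remaining neighbors of $N$.

Each stage lengthens a root path by at most one subpath contained in a region. So the width grows by $O(1)$.

Start with one root in each cluster of $Z$. By Theorem II.2(1), $O(r)$ repetitions give a frame $N\supseteq\pi^{-1}(B(Z,r))$. Put $N'=N^+$. □

### B. Sampling estimates

*Proof of Lemma II.5.* We first show that, among $n$ disjoint paths, at most $3n$ pairs occur as the exact set of paths met by some $W\in\mathcal W$. It suffices to enlarge the paths to disjoint connected classes so that each such pair has adjacent classes.

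For balls, assign each vertex to a nearest path, using a shortest-path forest. Suppose that $B(c,r)$ meets exactly $P$ and $P'$. On a shortest path from $c$ to $P$, every vertex is strictly closer to $P$ than to any third path. The same holds for $P'$, so the two classes are adjacent. For root paths, assign each forest vertex to the first path met on the way to its root. Paths that are consecutive along a root path then have adjacent classes.

Now sample each member $P$ independently with probability $\mu(P)/(6K)$. Keep the sampled members that meet no other sampled member. Let $P,P'$ be disjoint members meeting a common $W$ of load at most $K$. With probability at least $\mu(P)\mu(P')/(72K^2)$, both are sampled and no other sampled member meets $P\cup P'\cup W$.

By the first part, the sum of these probabilities over unordered pairs is at most $3|\mu|/(6K)$. The corresponding ordered pairs thus have mass at most $72K|\mu|$. Intersecting pairs add at most $K|\mu|$. □

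*Proof of Lemma II.6.* Vertex loads are at most $K$. Put $s=1/(2(r+2)K)$, and sample each $P$ independently with probability $s\mu(P)$. Let $n$ be the size of the sample.

For each $P$ meeting $B(z,r)$, fix a shortest path from $z$ to $P$. Call $(z,P)$ *clean* if $P$ is sampled and no other sampled member meets $P$ or this shortest path. This has probability at least $s\mu(P)/2$.

At most $|Z|$ clean pairs have $z\in P$. For the other clean pairs at $z$, take the union of their shortest paths without the last vertices. These unions are connected and pairwise disjoint, and they avoid all sampled members. So those clean pairs form a planar bipartite graph, with at most $2(|Z|+n)$ edges. Taking expectations,

$$\frac s2\sum_{z\in Z}\mu[B(z,r)]\le3|Z|+2s|\mu| .\qquad\square$$

*Proof of Lemma II.7.* Call $v$ *dense* if $y(B(v,2r))>1/32$. A maximal set $Z_1$ of dense vertices at pairwise distance more than $4r$ has size at most $32|y|$. Consider $p$ disjoint $U$–$U'$ paths avoiding $B(Z_1,5r)$. No dense vertex is within distance $r$ of them.

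Sample each vertex $v$ that is not dense independently with probability $16y(v)$. Keep it if no other sampled vertex is within distance $2r$. Then $v$ is kept with probability at least $8y(v)$.

Apply Lemma II.6 to the kept vertices and the $p$ paths, with unit masses. Taking expectations gives $8p\le4p+192(r+2)|y|$. By Menger's theorem, at most $48(r+2)|y|$ vertices meet all $U$–$U'$ paths avoiding $B(Z_1,5r)$. Add them to $Z_1$. □

*Proof of Lemma II.8.* We use the following theorem of [12]. Suppose that, in a 0–1 matrix, any $n$ columns contain at most $cnj^c$ distinct rows with $j\ge1$ ones. Then every fractional cover of the rows by columns can be rounded to a cover that is larger by a factor $O_c(1)$.

The weights divided by $\theta$ form a fractional cover of $\mathcal A$, so it remains to check the hypothesis. Fix $n$ zones and their cells. The *trace* of $A\in\mathcal A$ is the set of these zones that meet $A$.

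There are at most $4n$ traces of size two. To see this, let $A$ have trace $\{i,i'\}$. A shortest path to $c_i$ from a vertex of $A$ in zone $i$ stays in $V_i\cup V_{i'}$, by the triangle inequality. The same holds for $c_{i'}$. If $V_i$ is empty, then $c_i\in V_{i'}$, so $i$ determines $i'$. This accounts for at most $n$ traces. If both cells are nonempty, they are joined by a path whose interior lies in $A$ and outside all the cells. These connections are internally disjoint for distinct traces, so planarity allows at most $3n$ of them.

Since $\binom{10}{2}>40$, the traces have VC-dimension at most 9. Sampling the zones with probability $1/j$ and applying the bound above shows that $O(jn)$ pairs of zones lie together in a trace of size at most $j$. Some zone therefore shares such traces with only $O(j)$ others. By the Sauer–Shelah lemma, it belongs to $O(j^9)$ such traces. Delete this zone and repeat. There are $O(nj^9)$ nonempty traces of size at most $j$, as required. □
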